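\documentclass[11pt,reqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\numberwithin{equation}{section}
\newcommand{\calH}{\mathcal H}
\newcommand{\calW}{\mathcal W}
\newcommand{\proj}{\mathcal P}
\newcommand{\Id}{\mathcal I}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\conv}{\operatorname{conv}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{Sharp Relaxation Bounds and Linear Rates for the Generalized Composed Alternating Relaxed Projection Algorithm on Convex Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

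\begin{abstract}
Li, Wei and Zhang proved that their generalized composed alternating relaxed projection algorithm (gCARPA) converges when $\omega:=\mu(1+\gamma)/2<1$, and they computed its linear rate on two subspaces. We show that the subspace model governs general convex sets in two precise senses. First, whenever $\omega\notin(\sqrt2,1+\sqrt2)$, the algorithm converges on all intersecting pairs of closed convex sets if and only if it converges on all pairs of subspaces. This sharp range goes beyond the theory of averaged operators. Second, for each convergent parameter choice of this kind and all sufficiently small regularity angles, the exact worst-case linear rate over convex pairs is the rate on two lines. The Douglas--Rachford case is excluded throughout. Some exceptional window is unavoidable: alternating projections relaxed by $\omega=1.95$ converge on all subspaces, but have a six-cycle on two explicit polytopes. Inside the window we give an explicit sufficient condition, and we prove that, up to a boundary curve, such cycles are the only obstruction to convergence.
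\end{abstract}

\section{Introduction}

Let $X$ and $Y$ be closed convex subsets of a real Hilbert space $\calH$ that have a common point. This paper concerns the feasibility problem
\begin{equation}\label{eq:problem}
\text{find }x\in X\cap Y
\end{equation}
and methods that use one projection onto each set per iteration. Write $\proj_X^\lambda:=(1-\lambda)\Id+\lambda\proj_X$. The method of alternating projections (MAP), the Douglas--Rachford method (DR) and many of their relaxations are instances of the generalized alternating projection iteration
\begin{equation}\label{eq:gap}
z^{k+1}=(1-\omega)z^k+\omega\,\proj_Y^\nu\proj_X^\lambda z^k .
\end{equation}

For subspaces, \eqref{eq:gap} is well understood through principal angles. Bauschke et al.\ \cite{BBNPW} found the optimal relaxations of MAP and DR. F\"alt and Giselsson \cite{FG17} optimized the parameters given the Friedrichs angle, and Peng and Yin \cite{PY} did so given both extreme principal angles. The subspace rates hold locally on manifolds and on sufficiently smooth convex sets \cite{FG21}.

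For general convex sets the standard tool is averagedness. The composition rule of Ogura and Yamada \cite{OY,CY} gives convergence of \eqref{eq:gap} for
\begin{equation}\label{eq:av}
\omega<\omega_{\rm av}:=\frac{4-\lambda\nu}{2(\lambda+\nu-\lambda\nu)},
\end{equation}
and that rule is tight \cite{HRY}. Inner parameters larger than $2$ with $\lambda\nu<4$ are treated in \cite{Ceg,CRZ}. Linear convergence under regularity assumptions is proved in \cite{DP,CRZ}. The work closest to ours is that of Nilsson, \AA kerman and Giselsson \cite{NAG}. They go beyond averagedness by a Lyapunov argument, for a family of DR-type splittings whose outer weight lies in $(0,1)$, and they apply the result to \eqref{eq:gap}. Our new convergence results concern outer weights larger than $1$.

\subsection{Motivation and contribution}

Li, Wei and Zhang \cite{LWZ} introduced gCARPA, a scheme with four parameters $(\mu,\gamma,\theta,\eta)$. It is of the form \eqref{eq:gap} with $\omega=\mu(1+\gamma)/2$; see Section~\ref{sec:viewpoint}. For $\omega<1$ they prove weak convergence on convex sets \cite[Theorem 3.1]{LWZ} and compute the linear rate on subspaces \cite[Theorem 3.2]{LWZ}. Their eigenvalues stay inside the unit disc on the much larger range
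\begin{equation}\label{eq:S}
\omega\max\{\lambda,\ \nu,\ \lambda+\nu-\lambda\nu\}<2 .
\end{equation}
This raises two questions. Does \eqref{eq:S} suffice for convergence on all convex sets? Is the subspace rate also the worst rate on convex sets? Leaving aside the classical DR case $\lambda=\nu=2$, we obtain the following answers.

\begin{itemize}
\item \emph{The range.} If $\omega\notin(\sqrt2,1+\sqrt2)$, then \eqref{eq:S} is necessary and sufficient for convergence on all convex pairs. In particular, the admissible range of $\mu$ is determined exactly when $\max\{\lambda,\nu\}\ge\sqrt2$. Inside the window one further explicit inequality suffices, and it can be dropped if one set is affine (Theorem~\ref{th:range}).
\item \emph{The rate.} On the whole explicit range just described for general convex pairs, the spectral radius computed in \cite{LWZ} for two lines at angle $\phi$ is the exact worst-case rate over all convex pairs with regularity angle $\phi$. This holds for all $\phi$ below a threshold that depends only on the parameters. The sets need not be smooth, transversal or finite-dimensional (Theorem~\ref{th:rate}).
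\item \emph{Varying parameters.} The non-stationary scheme converges in Hilbert space without the summability assumption of \cite{LWZ} (Proposition~\ref{prop:ns}).
\item \emph{The window.} Condition \eqref{eq:S} is not sufficient at $\omega=1.95$ (Proposition~\ref{prop:six}). For every $\omega\ge1$, the only obstruction to convergence, up to a boundary curve, is a periodic orbit on two polytopes (Theorem~\ref{th:cycles}).
\end{itemize}

Combining normal-cone inequalities from different iterations is a time-domain form of the Zames--Falb multiplier method \cite{ZF}, which was brought to optimization in \cite{LRP}. Our continuation arguments follow the homotopy idea of \cite{MR}. For periodic orbits as counterexamples see \cite{GDT}. Kharitenko and Scherer \cite{KS} showed that multiplier tests become exact after lifting to higher dimensions, and Theorem~\ref{th:cycles} adapts that idea to two normal cones.

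\subsection{Paper organization}

Section~\ref{sec:bg} fixes notation. Section~\ref{sec:main} proves the results on convergence, rates and varying parameters. Section~\ref{sec:cycles} treats periodic orbits, and Section~\ref{sec:concl} states what remains open.

\section{Mathematical background}\label{sec:bg}

\paragraph{Projections.}
For $x\in X$ the normal cone is $N_X(x):=\{f:\ip{f}{x-x'}\ge0\text{ for all }x'\in X\}$. It is empty for $x\notin X$. One has $x=\proj_Xz$ if and only if $z-x\in N_X(x)$.

\begin{fact}[Opial's lemma; see \cite{BC}]\label{fact:opial}
Let $\Omega\subset\calH$ be nonempty. Suppose that $\|z^k-o\|$ converges for every $o\in\Omega$ and that all weak sequential cluster points of $(z^k)$ lie in $\Omega$. Then $(z^k)$ converges weakly to a point of $\Omega$.
\end{fact}

\paragraph{Angles between convex sets.}
We measure linear regularity by an angle.

\begin{definition}[Regularity angle]
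Let $\phi\in(0,\pi/2]$. The pair $(X,Y)$ is \emph{$\phi$-regular} if
\[
\sin\phi\,\dist(x,X\cap Y)\le\dist(x,Y)\qquad\text{for all }x\in X .
\]
\end{definition}

A pair is linearly regular exactly when it is $\phi$-regular for some $\phi$. For subspaces, the largest such $\phi$ is the Friedrichs angle.

\paragraph{Quadratic forms and sequences.}
A real quadratic form is evaluated on vectors of a Hilbert space by reading products as inner products. Inequalities between forms are preserved, because a nonnegative form is a sum of squares. The next fact follows by completing the square in the variables $u$ and $u+v$.

\begin{fact}\label{fact:finsler}
A quadratic form in $(u,v)$ that is positive at $(1,-1)$ becomes positive definite after adding a sufficiently large multiple of $(u+v)^2$.
\end{fact}

For a sequence $u=(u^k)$ we write $(Su)^k:=u^{k+1}$, $\nabla u:=Su-u$ and $\bar u:=Su+u$. Norms and inner products of whole sequences are those of $\ell^2$, and $\|u\|_N^2:=\sum_{k=0}^N\|u^k\|^2$. The letters $c$ and $C$ denote positive constants that depend only on the parameters of the algorithm and may change from line to line.

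\section{gCARPA on general convex sets}\label{sec:main}

\subsection{The algorithm and its normal-cone form}\label{sec:viewpoint}

Let $\gamma\in[0,1)$, $\theta,\eta\in(0,1]$ and $\mu>0$. The gCARPA iteration of \cite{LWZ} is
\begin{equation}\label{eq:gcarpa}
z^{k+1}=(1-\mu)z^k+\mu\Bigl(\tfrac{1-\gamma}2\bigl(z^k+\proj_Y^{2\eta}\proj_X^{2\theta}z^k\bigr)+\gamma\,\proj_Y\proj_X^{2\theta}z^k\Bigr).
\end{equation}
Set
\[
\lambda:=2\theta,\qquad \nu:=\frac{2(\gamma+(1-\gamma)\eta)}{1+\gamma},\qquad \omega:=\frac{\mu(1+\gamma)}2,
\]
\[
a:=\omega\lambda,\qquad b:=\omega\nu,\qquad d:=\omega(\lambda+\nu-\lambda\nu).
\]
Then $\lambda,\nu\in(0,2]$. \emph{Throughout we exclude the DR case} $\lambda=\nu=2$, that is, $(\gamma,\theta,\eta)=(0,1,1)$, whose fixed points need not be feasible. Hence $d>0$.

With $x^k:=\proj_Xz^k$, $u^k:=\proj_X^\lambda z^k$ and $y^k:=\proj_Yu^k$, both \eqref{eq:gcarpa} and \eqref{eq:gap} expand to
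$z^{k+1}=z^k-a(z^k-x^k)-b(u^k-y^k)$. We introduce
\[
f^k:=\tfrac a2(z^k-x^k),\qquad g^k:=\tfrac b2(u^k-y^k),\qquad e^k:=f^k+g^k,\qquad w^k:=(f^k,g^k),
\]
and the triple of parameters
\[
\alpha:=\frac2a-1,\qquad\beta:=\frac2b-1,\qquad\tau:=\frac2\omega-1 .
\]
The iteration is then equivalent to the linear relations
\begin{equation}\label{eq:lin}
z^{k+1}=z^k-2e^k,\quad x^k=z^k-(1+\alpha)f^k,\quad y^k=z^k-(1+\tau)f^k-(1+\beta)g^k,
\end{equation}
together with the inclusions $f^k\in N_X(x^k)$ and $g^k\in N_Y(y^k)$. Condition \eqref{eq:S} reads $a,b,d<2$. Together with $d>0$ it is equivalent to
\begin{equation}\label{eq:S2}
\alpha>0,\quad\beta>0,\quad\sigma:=1+\alpha+\beta-\tau=\frac{2d}{ab}>0,\quad\sigma':=\alpha\beta+\tau=\frac{2(2-d)}{ab}>0 .
\end{equation}
For every point $o$, the relations \eqref{eq:lin} alone imply
\begin{equation}\label{eq:E}
\|z^{k+1}-o\|^2-\|z^k-o\|^2=-4\ip{f^k}{x^k-o}-4\ip{g^k}{y^k-o}-4E(w^k),
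\end{equation}
where
\[
E(f,g):=\alpha\|f\|^2+(\tau-1)\ip fg+\beta\|g\|^2 .
\]
Note that $E(1,-1)=\sigma>0$. The form $E$ is positive definite exactly on the range \eqref{eq:av}, so going further requires a second source of dissipation.

\subsection{Convergence of the gCARPA iteration}

It is enough to show that the residuals $w^k$ are square summable.

\begin{lemma}\label{lem:l2}
Let $(z^k)$ be generated by gCARPA, with parameters that may vary but whose triples $(\alpha,\beta,\tau)$ stay bounded. If $\sum_k\|w^k\|^2<\infty$, then $z^k$, $x^k$ and $y^k$ converge weakly to the same point of $X\cap Y$.
\end{lemma}

\begin{proof}
For $o\in X\cap Y$, identity \eqref{eq:E} gives $\|z^{k+1}-o\|^2\le\|z^k-o\|^2+C\|w^k\|^2$, so $\|z^k-o\|$ converges. Since $z^k-x^k\to0$ and $z^k-y^k\to0$, all weak cluster points lie in $X\cap Y$. Apply Fact~\ref{fact:opial}.
\end{proof}

We prove square summability in a form that tolerates errors.

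\begin{definition}[Stable triples]
Let $\alpha,\beta,\tau>-1$. A \emph{perturbed orbit} consists of sequences indexed by $k\ge0$ that satisfy \eqref{eq:lin} and
\[
f^k\in N_X(x^k+\varepsilon_1^k),\qquad g^k\in N_Y(y^k+\varepsilon_2^k),
\]
with errors $\varepsilon^k=(\varepsilon_1^k,\varepsilon_2^k)$. The \emph{margin} $\mathfrak m(\alpha,\beta,\tau)\ge0$ is the largest constant such that
\[
\mathfrak m\,\|w\|_N\le\|z^0\|+\|\varepsilon\|_N
\]
for all $N$, all Hilbert spaces, all closed convex sets with $0\in X\cap Y$, and all perturbed orbits. The triple is \emph{stable} if $\mathfrak m>0$.
\end{definition}

By Lemma~\ref{lem:l2} and a translation, gCARPA with a stable triple converges on every instance of \eqref{eq:problem}. A perturbed orbit for one triple is also a perturbed orbit for any other triple. If the triples are at $\ell^1$-distance $\delta$, the error $\varepsilon^k$ changes by at most $\delta\|w^k\|$. Hence $\mathfrak m$ is $1$-Lipschitz.

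Put $\zeta:=1+\sqrt2$. The window $\sqrt2<\omega<\zeta$ corresponds to $-\zeta^{-2}<\tau<\zeta^{-1}$. Our additional condition is
\begin{equation}\label{eq:W}
\omega\notin(\sqrt2,\zeta)\qquad\text{or}\qquad\alpha\beta>\psi(\tau):=\frac{(1-\zeta\tau)^4}{4\zeta(2-\zeta\tau)} .
\end{equation}

\begin{lemma}[Choice of multipliers]\label{lem:mult}
Assume \eqref{eq:S} and \eqref{eq:W}. Then there are $m,n>1$ such that $\ell:=m-n+1+\tau$ is negative and
\begin{equation}\label{eq:mn}
(m-n\tau)^2<4mn\alpha\beta,\qquad \ell^2<4(m\alpha+n\beta+m-n\tau).
\end{equation}
\end{lemma}

\begin{proof}
The inequalities \eqref{eq:mn} are strict, so it suffices to find $m,n\ge1$ with $\ell\le0$. One then adds a small $\delta>0$ to $m$ and $2\delta$ to $n$. The first inequality implies $m\alpha+n\beta>|m-n\tau|$. Hence it implies the second whenever $\ell=0$ or $\ell^2\le8(m-n\tau)$.

\emph{Case $\tau\ge1$.} Since $\lambda,\nu\le2$, we have $\alpha,\beta\ge(\tau-1)/2$. Both numbers are positive, and at least one of the two bounds is strict. So $4\alpha\beta>(\tau-1)^2$. Take $n=m+1+\tau$ with $m$ large. Then $\ell=0$ and the first inequality holds.

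\emph{Case $\zeta^{-1}\le\tau<1$.} Take $n=(1+\tau)/(1-\tau)$ and $m=n\tau$. Then $m-n\tau=\ell=0$, and $m\ge1$ because $\tau^2+2\tau\ge1$.

\emph{Case $-\zeta^{-2}<\tau<\zeta^{-1}$.} Take $m=1$ and $n=\zeta(2-\zeta\tau)>1$. Then
\[
m-n\tau=(1-\zeta\tau)^2,\qquad \ell=-2\sqrt2\,(1-\zeta\tau)<0,
\]
so $\ell^2=8(m-n\tau)$. The first inequality is $\alpha\beta>\psi(\tau)$.

\emph{Case $-1<\tau\le-\zeta^{-2}$.} Take $m=1$ and $n=-1/\tau$. Then $m-n\tau=2$, and the first inequality is $\sigma'>0$. Moreover $\ell=2+\tau+1/\tau\in[-4,0]$, because $\zeta^2+\zeta^{-2}=6$.
\end{proof}

The second source of dissipation compares consecutive iterates. Define
\[
W_k:=\ip{\bar f^k+m\nabla f^k}{x^k-x^{k+1}}+\ip{\bar g^k+n\nabla g^k}{y^k-y^{k+1}} .
\]
Since $\bar f^k+m\nabla f^k=(m+1)f^{k+1}-(m-1)f^k$, and likewise for $g$, we have $W_k\le0$ along exact orbits when $m,n\ge1$.

\begin{lemma}[Energy identity]\label{lem:energy}
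Assume \eqref{eq:S2}, and let $m,n\ge1$ satisfy \eqref{eq:mn}.
\begin{itemize}
\item[(i)] There are quadratic forms $\Phi\ge0$ and $Q$, and a constant $c_0>0$, such that \eqref{eq:lin} implies
\begin{equation}\label{eq:energy}
\begin{gathered}
W_k=\Phi(w^{k+1})-\Phi(w^k)+Q(\bar e^k,\nabla w^k),\\
Q(\bar e^k,\nabla w^k)\ge c_0\bigl(\|e^k\|^2+\|\nabla w^k\|^2\bigr).
\end{gathered}
\end{equation}
\item[(ii)] The triple $(\alpha,\beta,\tau)$ is stable.
\end{itemize}
\end{lemma}

\begin{proof}
(i) We drop the index $k$ on the right-hand sides. From \eqref{eq:lin} and $2e=\bar e-\nabla f-\nabla g$,
\begin{equation}\label{eq:incr}
x^k-x^{k+1}=\bar e+\alpha\nabla f-\nabla g,\qquad y^k-y^{k+1}=\bar e+\tau\nabla f+\beta\nabla g .
\end{equation}
Let $K(u,v):=m\alpha u^2+(n\tau-m)uv+n\beta v^2$. Conditions \eqref{eq:mn} say that $K$ is positive definite and that $\ell^2<4K(1,-1)$. Expanding $W_k$ and using $\bar f+\bar g=\bar e$ gives
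\begin{align*}
W_k={}&\|\bar e\|^2+\ip{\bar e}{(m+\tau)\nabla f+(n-1)\nabla g}+K(\nabla w)\\
&+(\alpha-\tau)\ip{\bar f}{\nabla f}+(1+\beta)\ip{\bar g}{\nabla g}.
\end{align*}
Now $\ip{\bar u^k}{\nabla u^k}=\|u^{k+1}\|^2-\|u^k\|^2$ for any sequence $u$. So for every $\vartheta\in\R$ the identity in \eqref{eq:energy} holds with
\begin{align*}
\Phi(f,g)&:=\vartheta\|f+g\|^2+(\alpha-\tau)\|f\|^2+(1+\beta)\|g\|^2,\\
Q&:=\|\bar e\|^2+\ip{\bar e}{\Lambda(\nabla w)}+K(\nabla w),
\end{align*}
where $\Lambda(u,v):=(m+\tau-\vartheta)u+(n-1-\vartheta)v$.

As $\vartheta$ varies, $\Lambda$ runs over all linear forms with $\Lambda(1,-1)=\ell$. Choose $\Lambda$ to be a multiple of the $K$-inner product with $(1,-1)$. The Cauchy--Schwarz inequality gives $\Lambda^2\le\ell^2K/K(1,-1)$, so $K-\Lambda^2/4$ is positive definite. Hence $Q$ is positive definite in $(\bar e,\nabla f,\nabla g)$, which yields $c_0$.

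It remains to show $\Phi\ge0$. Given $w^0\in\R^2$, define a scalar sequence $(w^k)$ by setting both expressions in \eqref{eq:incr} to zero, that is,
\[
\nabla f=-\frac{2e}{1+\alpha},\qquad\nabla g=-\frac{2(\alpha-\tau)e}{(1+\alpha)(1+\beta)} .
\]
Then $e^{k+1}=(1-d)e^k$ with $0<d<2$, so $w^k$ converges to a point $(u,-u)$. Since $W_k=0$, the values $\Phi(w^k)$ are nonincreasing. Thus $\Phi(w^0)\ge\Phi(u,-u)=\sigma u^2\ge0$.

(ii) Along a perturbed orbit with $0\in X\cap Y$, the normal-cone inequalities and \eqref{eq:E} give
\begin{align*}
W_k&\le C(\|w^k\|+\|w^{k+1}\|)(\|\varepsilon^k\|+\|\varepsilon^{k+1}\|),\\
\|z^{k+1}\|^2-\|z^k\|^2&\le-4E(w^k)+4\|w^k\|\|\varepsilon^k\| .
\end{align*}
By Fact~\ref{fact:finsler} and \eqref{eq:energy}, there is $M>0$ such that $4E+MQ$ is positive definite in $(w^k,w^{k+1})$. Put $V_k:=\|z^k\|^2+M\Phi(w^k)\ge0$. Young's inequality yields
\[
V_{k+1}-V_k\le-c\|w^{k+1}\|^2+C\bigl(\|\varepsilon^k\|^2+\|\varepsilon^{k+1}\|^2\bigr).
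\]
Also $\ip{f^0}{x^0+\varepsilon_1^0}\ge0$ and $\ip{g^0}{y^0+\varepsilon_2^0}\ge0$ imply $\|w^0\|\le C(\|z^0\|+\|\varepsilon^0\|)$. Summing over $k<N$ proves stability.
\end{proof}

\begin{theorem}[Convergence range of gCARPA]\label{th:range}
Let $\gamma\in[0,1)$, $\theta,\eta\in(0,1]$ and $\mu>0$, with $(\gamma,\theta,\eta)\ne(0,1,1)$.
\begin{itemize}
\item[(i)] \textbf{Necessity.} If \eqref{eq:S} fails, then gCARPA has a divergent orbit on a pair of subspaces of $\R$.
\item[(ii)] \textbf{Two convex sets.} If \eqref{eq:S} and \eqref{eq:W} hold, then $(\alpha,\beta,\tau)$ is stable. For all intersecting closed convex sets $X,Y$ and every $z^0$, the sequences $z^k,x^k,y^k$ converge weakly to the same point of $X\cap Y$.
\item[(iii)] \textbf{One affine set.} If $X$ or $Y$ is affine, then \eqref{eq:S} alone implies this convergence.
\end{itemize}
In particular, for $\omega\notin(\sqrt2,1+\sqrt2)$, gCARPA converges on every instance of \eqref{eq:problem} if and only if \eqref{eq:S} holds.
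\end{theorem}

\begin{proof}
(i) For $(X,Y)=(\{0\},\R)$, $(\R,\{0\})$ and $(\{0\},\{0\})$, one step multiplies $z$ by $1-a$, $1-b$ and $1-d$, respectively.

(ii) Combine Lemmas~\ref{lem:mult}, \ref{lem:energy} and \ref{lem:l2}.

(iii) Translate so that $0\in X\cap Y$. The affine set is then a closed subspace. Let the subscripts $1$ and $2$ denote components in this subspace and in its orthogonal complement. Fix $k$, drop it from the notation, and put $P:=e_2$ and $R:=z_2-e_2$. One step decreases $\|z_2\|^2$ by $4\ip PR$.

Suppose that $X$ is the subspace, so that $f_1=0$ and $x_2=0$. By \eqref{eq:E} applied to first components, one step decreases $\|z_1\|^2$ by $4\ip{g_1}{y_1}+4\beta\|g_1\|^2$. From \eqref{eq:lin},
\[
(1+\alpha)g_2=\alpha P-R,\qquad-(1+\alpha)y_2=\sigma'P-\sigma R .
\]
Taking the inner product of these equations gives
\[
(\alpha\sigma+\sigma')\ip PR=(1+\alpha)^2\ip{g_2}{y_2}+\alpha\sigma'\|P\|^2+\sigma\|R\|^2 .
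\]
We have $\ip gy\ge0$, and $w_2$ is a linear function of $(P,R)$. Hence the quantity $(1+\alpha)^2\|z_1\|^2+(\alpha\sigma+\sigma')\|z_2\|^2$ decreases by at least $c\|w\|^2$ at each step.

Suppose that $Y$ is the subspace, so that $g_1=0$ and $y_2=0$. One step decreases $\|z_1\|^2$ by $4\ip{f_1}{x_1}+4\alpha\|f_1\|^2$. Now $(1+\beta)P=x_2+\sigma f_2$ and $(1+\beta)R=\beta x_2+\sigma'f_2$, so
\[
(1+\beta)^2\ip PR=(\beta\sigma+\sigma')\ip{f_2}{x_2}+\beta\|x_2\|^2+\sigma\sigma'\|f_2\|^2 .
\]
We have $\ip fx\ge0$, and $w_2$ is a linear function of $(x_2,f_2)$. Hence the quantity $(\beta\sigma+\sigma')\|z_1\|^2+(1+\beta)^2\|z_2\|^2$ decreases by at least $c\|w\|^2$.

In both cases Lemma~\ref{lem:l2} applies.
\end{proof}

\begin{remark}[Comparison with earlier ranges]
The range \eqref{eq:av} requires $\alpha\beta>(1-\tau)^2/4$, and this bound exceeds $\psi(\tau)$ on the whole window. So part (ii) contains \eqref{eq:av}. If $\max\{\lambda,\nu\}\ge\sqrt2$, then \eqref{eq:S} forces $\omega<\sqrt2$, and the exact range is
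\[
0<\mu<\frac{2}{\max\{(1+\gamma)\theta,\ \gamma+(1-\gamma)\eta\}} .
\]
The table compares ranges of $\omega$ in two examples.
\begin{center}
\begin{tabular}{c|cccc}
\hline
&\cite{LWZ}&averagedness&Theorem~\ref{th:range}(ii)&divergence\\ \hline
$\lambda=\nu=\sqrt2$&$\omega<1$&$\omega<1.207\ldots$&$\omega<\sqrt2$&$\omega\ge\sqrt2$\\
$\lambda=\nu=1$ (MAP)&$\omega<1$&$\omega<1.5$&$\omega\le1.78$&$\omega=1.95$\\ \hline
\end{tabular}
\end{center}
For MAP we have $\alpha=\beta=\tau$. The function $\psi$ decreases on the window, and at $\omega=1.78$ one finds $\tau^2>0.015>\psi(\tau)$. Part (iii) parallels the known enlargement of the relaxation range of forward--backward splitting for a quadratic smooth term \cite{CKCH}.
\end{remark}

\subsection{Exact linear convergence rate of gCARPA}

On two lines in $\R^2$ at angle $\phi$, the iteration is the $2\times2$ block of \cite[Theorem 3.2(ii)]{LWZ}. With $t=\sin^2\phi$, its characteristic polynomial is
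\begin{equation}\label{eq:chi}
\chi_t(r)=(1-t)(r-1)(r-1+d)+t(r-1+a)(r-1+b).
\end{equation}
Let $\xi(\phi)$ be its spectral radius. At $t=0$ the roots are $1$ and $1-d$. So under \eqref{eq:S} and for small $\phi$, the radius $\xi(\phi)$ is the simple real root near $1$, and
\begin{equation}\label{eq:xi}
\xi(\phi)=1-\frac{ab}{d}\sin^2\phi+O(\phi^4).
\end{equation}
The next theorem shows that no convex pair is slower than these two lines.

\begin{theorem}[Worst-case rate on convex sets]\label{th:rate}
Assume \eqref{eq:S} and \eqref{eq:W}; both hold whenever $\mu<2/(1+\gamma)$. There is $\phi_0>0$, depending only on the parameters, with the following property. Let $\phi\le\phi_0$ and $r_1\in(\xi(\phi),1)$. Then for every $\phi$-regular pair of closed convex sets in any Hilbert space, and every $z^0$, the iterates converge in norm to a point $z^\star\in X\cap Y$, and
\[
\|z^k-z^\star\|\le M\,r_1^k\,\dist(z^0,X\cap Y)\qquad(k\ge0).
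\]
Here $M$ depends only on the parameters, $\phi$ and $r_1$. No rate below $\xi(\phi)$ is valid for this class.
\end{theorem}

\begin{proof}
Two lines at angle $\phi$ prove the last assertion. For the upper bound, put $s:=\sin\phi$, and fix $m,n,\ell$ as in Lemma~\ref{lem:mult} and $c_0$ as in Lemma~\ref{lem:energy}. We work with $r\in[r_0,1]$. The number $r_0<1$ depends only on the parameters and will be increased finitely many times. The constants $c,C$ do not depend on $r$ or $\phi$. Set
\[
A:=2-(1-r)(1+\alpha),\quad B:=2-(1-r)(1+\beta),\quad T:=2-(1-r)(1+\tau),
\]
and $t(r):=1-AB/(2T)$. We may assume $A,B,T\ge1$. From \eqref{eq:chi},
\[
\chi_t(r)=\tfrac{ab}4\bigl(AB-2(1-t)T\bigr).
\]
Moreover $t(1)=0$ and $t'(1)=-\sigma/2<0$, so we may assume that $t(\cdot)$ is strictly decreasing on $[r_0,1]$. Once $r_0$ is fixed, choose $\phi_0$ so small that for $\phi\le\phi_0$ the number $\xi(\phi)$ is a root of $\chi_{s^2}$ in $[r_0,1)$. Then
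\begin{equation}\label{eq:tr}
0\le t(r)\le t(r_1)<s^2\qquad\text{for }r\in[r_1,1].
\end{equation}

\emph{Step 1: rescaling.} Fix $r\in[r_1,1]$ and suppose that $\sum_kr^{-2k}\|w^k\|^2<\infty$. In Steps 1--3 we replace $f^k,g^k$ by $r^{-k}f^k,r^{-k}g^k$ and extend them by zero to $k<0$. For $k\ge0$ they are still normal vectors at $x^k$ and $y^k$, and $w\in\ell^2(\Z)$. Define
\[
p:=Af+2g+r(1+\alpha)\nabla f,\qquad q:=Tf+Bg+r(1+\tau)\nabla f+r(1+\beta)\nabla g .
\]
For $k\ge0$, \eqref{eq:lin} gives $p^k=r^{-k}(x^k-x^{k+1})$ and $q^k=r^{-k}(y^k-y^{k+1})$. Therefore
\begin{equation}\label{eq:signs}
\ip{f^{k+1}}{p^k}\le0\le\ip{f^k}{p^k},\qquad\ip{g^{k+1}}{q^k}\le0\le\ip{g^k}{q^k}.
\end{equation}
In particular $\|w^{k+1}\|\le C\|w^k\|$ for $k\ge0$. Put
\[
\Gamma_k:=-\ip{\nabla f^k}{p^k}-\ip{\nabla g^k}{q^k},\qquad D_k:=\Gamma_k+\|\nabla w^k\|^2,\qquad D:=\sum_{k\ge0}\Gamma_k+\|\nabla w\|^2 .
\]
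For $k\ge0$ both summands of $\Gamma_k$ are nonnegative. For $i,j\ge0$ at bounded distance we claim that
\begin{equation}\label{eq:gaps}
|\ip{f^i}{p^j}|+|\ip{g^i}{q^j}|\le C\sum_{l=\min\{i,j\}}^{\max\{i,j\}}D_l .
\end{equation}
Indeed, $0\le\ip{f^j}{p^j}\le\Gamma_j$ by \eqref{eq:signs}. The difference $\ip{f^i-f^j}{p^j}$ is, up to sign, a sum of terms $\ip{\nabla f^l}{p^l}+\ip{\nabla f^l}{p^j-p^l}$. The first part has modulus at most $\Gamma_l$. In the second, $p^j-p^l$ is a bounded linear combination of differences $\nabla f$, $\nabla g$ with indices between $l$ and $j$. The same argument applies to $g$ and $q$.

\emph{Step 2: an energy estimate for moving averages.} Consider the shift-invariant quadratic form on $\ell^2(\Z)$ given by
\[
\calW_r(w):=\tfrac T2\ip{\bar f+m\nabla f}{p}+\ip{\bar g+n\nabla g}{q}.
\]
For our orbit, \eqref{eq:signs} and $m,n>1$ give
\begin{equation}\label{eq:upper}
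\calW_r(w)\le-c\sum_{k\ge0}\Gamma_k+C\|w^0\|^2 .
\end{equation}

For arbitrary $\ell^2$ sequences, summation by parts gives
\[
\ip f{\nabla f}=-\tfrac12\|\nabla f\|^2,\qquad \ip f{\nabla g}+\ip g{\nabla f}=-\ip{\nabla f}{\nabla g}.
\]
In particular, $\ip{\nabla f}p$ equals $2\ip g{\nabla f}$ plus a multiple of $\|\nabla f\|^2$. Expanding $\calW_r$ with $\bar f=2f+\nabla f$ and $\bar g=2g+\nabla g$, we obtain
\begin{equation}\label{eq:decomp}
\calW_r(w)=Z_r(w)+\ell_r\ip{\nabla f}p+K_r(\nabla w).
\end{equation}
Here $\ell_r:=\frac T2(m-n)+r(1+\tau)$, the binary form $K_r$ has coefficients polynomial in $r$, and
\[
Z_r(w):=TA\|f\|^2+4T\ip fg+2B\|g\|^2=\tfrac{4T}A\Bigl(\bigl\|\tfrac A2f+g\bigr\|^2-t(r)\|g\|^2\Bigr).
\]
Since $\ell_1=\ell<0$, we may assume $\ell_r\le0$. Summing \eqref{eq:energy} over $k$ shows that, on all of $\ell^2(\Z)$,
\begin{equation}\label{eq:W1}
\calW_1(w)\ge c_0\bigl(\|e\|^2+\|\nabla w\|^2\bigr).
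\end{equation}
Taking $g=-f$ in \eqref{eq:decomp} and \eqref{eq:W1} gives $K_1(1,-1)\ge2c_0-\ell(1+\alpha)>0$. By Fact~\ref{fact:finsler}, we can fix an even integer $L$ and $c_1\in(0,c_0]$ such that
\begin{equation}\label{eq:L}
K_1(u,v)+\tfrac{c_0L}8(u+v)^2\ge c_1(u^2+v^2).
\end{equation}

Let a hat denote the moving average $\hat u:=L^{-1}\sum_{j=0}^{L-1}S^ju$. Every shift-invariant quadratic form $\mathcal Q$ satisfies the variance identity
\begin{equation}\label{eq:var}
\mathcal Q(u)-\mathcal Q(\hat u)=L^{-2}\sum_{j=1}^{L-1}(L-j)\,\mathcal Q(S^ju-u).
\end{equation}
For the squared norm, the term $j=L/2$ alone gives
\[
\|e\|^2-\|\hat e\|^2\ge\tfrac1{2L}\|S^{L/2}e-e\|^2\ge\tfrac1{8L}\|S^Le-e\|^2=\tfrac L8\|\nabla\hat e\|^2 .
\]
We also have $|\calW_r(u)-\calW_1(u)|\le C(1-r)\|u\|^2$ and $\|S^jw-w\|\le j\|\nabla w\|$. Applying \eqref{eq:var} to $\calW_r$ and to the right-hand side of \eqref{eq:W1}, we get
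\begin{equation}\label{eq:jensen}
\calW_r(w)-\calW_r(\hat w)\ge\tfrac{c_0L}8\|\nabla\hat e\|^2+c_0\bigl(\|\nabla w\|^2-\|\nabla\hat w\|^2\bigr)-C(1-r)D .
\end{equation}

Next, for $k\ge0$,
\[
L^2\ip{\nabla\hat f^k}{\hat p^k}=\Bigl\langle f^{k+L}-f^k,\ r^{-k}(x^k-x^{k+L})+\sum_{j<L}(1-r^j)p^{k+j}\Bigr\rangle .
\]
The part containing $x^k-x^{k+L}$ is nonpositive by the normal-cone inequalities. The rest is controlled by \eqref{eq:gaps}. The finitely many nonzero terms with $k<0$ are at most $C\|w^0\|^2$. Hence
\[
\ip{\nabla\hat f}{\hat p}\le C(1-r)D+C\|w^0\|^2 .
\]
Insert this in \eqref{eq:decomp} for $\hat w$, add \eqref{eq:jensen}, and use \eqref{eq:L} and $\|\nabla\hat w\|\le\|\nabla w\|$. The result is
\[
\calW_r(w)\ge Z_r(\hat w)+c_1\|\nabla w\|^2-C(1-r)D-C\|w^0\|^2 .
\]
Comparing with \eqref{eq:upper} and increasing $r_0$, we conclude that
\begin{equation}\label{eq:step2}
Z_r(\hat w)+cD\le C\|w^0\|^2 .
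\end{equation}

\emph{Step 3: use of regularity.} Put $h:=\frac A2\hat f+\hat g$. We claim that
\begin{equation}\label{eq:step3}
s^2\|\hat g\|^2\le\|h\|^2+Cs^2D .
\end{equation}
Fix an integer $N>\max\{L,|\alpha-\tau|\}$. The indices $k<N$ contribute at most $C\|\nabla w\|^2\le CD$ to $\|\hat g\|^2$. So let $k\ge N$, and put $\Delta:=\sum_{|l-k|\le N}D_l$. We have
\[
r^{-k}(x^k-y^k)=(\tau-\alpha)f^k+(1+\beta)g^k,\qquad r^{-k}(y^k-y^{k\pm N})=\vartheta_\pm(Tf^k+Bg^k)+O(\sqrt\Delta),
\]
where $\vartheta_+=\sum_{i=0}^{N-1}r^i$ and $\vartheta_-=-\sum_{i=1}^Nr^{-i}$. For $r_0$ close to $1$, the number $(\alpha-\tau)/T$ lies between $\vartheta_-$ and $\vartheta_+$. Thus some convex combination $y\in Y$ of $y^{k-N}$ and $y^{k+N}$ cancels the $f^k$ term:
\[
r^{-k}(x^k-y)=\sigma_rv,\qquad\|v-\hat g^k\|^2\le C\Delta,\qquad\sigma_r:=1+\beta+\tfrac BT(\alpha-\tau).
\]
Since $\sigma_1=\sigma$, we may assume $\sigma_r\ge\sigma/2$.

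Let $o:=\proj_{X\cap Y}x^k$. Regularity gives $r^{-k}\|x^k-o\|\le\sigma_r\|v\|/s$. For $0\le j<L$, the normal-cone inequalities and \eqref{eq:gaps} give
\begin{align*}
r^{-k}\ip{f^{k+j}}{x^k-o}&\ge r^{-k}\ip{f^{k+j}}{x^k-x^{k+j}}\ge-C\Delta,\\
r^{-k}\ip{g^{k+j}}{y-o}&\ge r^{-k}\ip{g^{k+j}}{y-y^{k+j}}\ge-C\Delta .
\end{align*}
Averaging over $j$ yields $r^{-k}\ip{h^k}{x^k-o}\ge\sigma_r\ip{\hat g^k}v-C\Delta$. Since $\ip{\hat g^k}v\ge\|\hat g^k\|\|v\|-\frac12\|v-\hat g^k\|^2$, it follows that
\[
\|h^k\|\|v\|\ge s\bigl(\|\hat g^k\|\|v\|-C\Delta\bigr).
\]
If $\|v\|>\|\hat g^k\|/2$, then $\|h^k\|\|\hat g^k\|\ge s(\|\hat g^k\|^2-2C\Delta)$, and so
\[
\|h^k\|^2\ge2s\|h^k\|\|\hat g^k\|-s^2\|\hat g^k\|^2\ge s^2\bigl(\|\hat g^k\|^2-4C\Delta\bigr).
\]
Otherwise $\|\hat g^k\|^2\le4\|v-\hat g^k\|^2\le4C\Delta$, and the same bound is trivial. Summing over $k$ proves \eqref{eq:step3}.

By \eqref{eq:step3},
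\[
Z_r(\hat w)\ge\tfrac{4T}A\Bigl(\bigl(1-t(r)/s^2\bigr)\|h\|^2-Ct(r)D\Bigr).
\]
We have $t(r)\le C(1-r)$. After a last increase of $r_0$, \eqref{eq:step2} therefore gives
\[
\bigl(1-t(r)/s^2\bigr)\|h\|^2+D\le C\|w^0\|^2 .
\]
By \eqref{eq:tr}, this bounds $\|h\|$ and $D$. Then \eqref{eq:step3} bounds $\|\hat g\|$, and hence $\|\hat f\|$. Finally $\|w-\hat w\|^2\le CD$. Thus $\|w\|^2\le M_1\|w^0\|^2$, where $M_1>1$ depends only on the parameters, $\phi$ and $r_1$.

\emph{Step 4: continuation in $r$.} Return to the unscaled residuals and put $U_k(r):=\sum_{j\ge k}r^{-2j}\|w^j\|^2$. Suppose that $r\in[r_1,1]$ and $U_0(r)<\infty$. Apply the last bound to the orbit restarted at $z^k$. This gives $U_k\le M_1(U_k-U_{k+1})$, so $U_k\le(1-1/M_1)^kU_0$. Hence $U_0(r')<\infty$ for every $r'>r\sqrt{1-1/M_1}$.

By Theorem~\ref{th:range}(ii), $U_0(1)<\infty$. Finitely many repetitions of the argument therefore give $U_0(r_1)<\infty$, and then $U_0(r_1)\le M_1\|w^0\|^2$. Since $z^{k+1}-z^k=-2e^k$ and $\|w^0\|\le C\dist(z^0,X\cap Y)$, the theorem follows.
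\end{proof}

\begin{remark}[Consequences for tuning]
A $\phi$-regular pair is also regular for every smaller angle. So the convergence is linear on every linearly regular pair. The coefficient $ab/d$ in \eqref{eq:xi} is proportional to $\mu$. For fixed $(\gamma,\theta,\eta)$ and small angles, the larger range of Theorem~\ref{th:range} therefore improves the guaranteed speed proportionally.

It does not improve the fully tuned subspace rate. If both roots of $\chi_t$ have modulus at most $\rho<1$, then $(1-\rho)^2\le\chi_t(1)=abt\le(1+\rho)^2$. Applied to the extreme nonzero principal angles $\phi_F\le\phi_p$, this gives $\rho\ge(\sin\phi_p-\sin\phi_F)/(\sin\phi_p+\sin\phi_F)$. That is the rate attained in \cite{PY} with $\omega=1$.
\end{remark}

\subsection{A non-stationary scheme without summability}

Proposition 3.2 of \cite{LWZ} assumes that $\calH$ is finite-dimensional and that the parameters have summable deviations from their limit. Stability removes both assumptions.

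\begin{proposition}\label{prop:ns}
Let $(\alpha,\beta,\tau)$ be stable, for instance under \eqref{eq:S} and \eqref{eq:W}. Run gCARPA with parameters $(\mu_k,\gamma_k,\theta_k,\eta_k)$ whose triples satisfy
\[
\limsup_{k\to\infty}\bigl(|\alpha_k-\alpha|+|\beta_k-\beta|+|\tau_k-\tau|\bigr)<\mathfrak m(\alpha,\beta,\tau).
\]
Then $z^k$ converges weakly to a point of $X\cap Y$. In particular, the parameters may approach a stable limit arbitrarily slowly.
\end{proposition}

\begin{proof}
Translate so that $0\in X\cap Y$, and discard finitely many steps. The iterates then form a perturbed orbit for $(\alpha,\beta,\tau)$ with $\|\varepsilon^k\|\le\delta\|w^k\|$ for some $\delta<\mathfrak m$. Hence $(\mathfrak m-\delta)\|w\|_N\le\|z^0\|$ for all $N$, and Lemma~\ref{lem:l2} applies.
\end{proof}

\section{Periodic orbits}\label{sec:cycles}

By a \emph{cycle} we mean a nonconstant periodic orbit of gCARPA on two intersecting polytopes in a Euclidean space.

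\subsection{A six-cycle of relaxed alternating projections}

\begin{proposition}\label{prop:six}
Let $\theta=\eta=\frac12$ and $\omega=\frac{39}{20}$. Then \eqref{eq:S} holds, but gCARPA has a cycle.
\end{proposition}

\begin{proof}
Here $\lambda=\nu=1$, and one step maps $z$ to $z+\omega(\proj_Y\proj_Xz-z)$. Let $S$ be the cyclic left shift of $\R^6$, and let
\begin{gather*}
z=(975,0,585,0,195,0),\\
x=(571,202,333,92,95,462),\qquad y=(475,300,285,100,95,500).
\end{gather*}
Put $X:=\conv\{S^jx\}_j$ and $Y:=\conv\{S^jy\}_j$. The coordinates of $x$ and of $y$ both sum to $1755$, so the two sets of vertices have the same barycentre. Direct computation gives
\[
\begin{array}{c|rrrrrr}
j&0&1&2&3&4&5\\ \hline
\ip{z-x}{S^jx}&61388&-188816&61160&-51776&61160&56884\\
\ip{x-y}{S^jy}&10080&-13140&6720&9660&-23280&9960
\end{array}
\]
Each row is maximal at $j=0$, so $\proj_Xz=x$ and $\proj_Yx=y$. Finally,
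\[
z+\tfrac{39}{20}(y-z)=(0,585,0,195,0,975)=Sz .
\]
Both projections commute with $S$, so the orbit of $z$ is $(S^kz)$.
\end{proof}

\subsection{Cycles are the only obstruction}

For sequences satisfying \eqref{eq:lin} and for $j\in\Z$, put
\[
I_j(w):=\sum_k\ip{f^k}{x^k-x^{k+j}},\qquad J_j(w):=\sum_k\ip{g^k}{y^k-y^{k+j}} .
\]
If $z$ and $w$ are periodic, the sums run over one common period. If $w$ has finite support, they run over $\Z$, and we take $z^k=0$ for $k\ll0$ and write $z^\infty$ for the final value of $z$.

\begin{lemma}[Construction of cycles]\label{lem:lift}
Each of the following conditions implies that gCARPA with the triple $(\alpha,\beta,\tau)$ has a cycle.
\begin{itemize}
\item[(i)] There are periodic $z,w$, with $w$ nonconstant, such that $I_j,J_j\ge0$ for all $j$.
\item[(ii)] There is a finitely supported $w$ such that $I_j,J_j>0$ for all $j\ne0$.
\end{itemize}
\end{lemma}

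\begin{proof}
(i) Let $L$ be the period. We may assume that $\calH$ is finite-dimensional. The mean of $e$ is zero. So subtracting from each sequence its mean preserves \eqref{eq:lin}, $I_j$ and $J_j$. View the sequences as points of $\calH^L$, and put $X:=\conv\{S^jx\}_j$ and $Y:=\conv\{S^jy\}_j$. Both polytopes contain $0$. The hypothesis says that $S^kf\in N_X(S^kx)$ and $S^kg\in N_Y(S^ky)$. Hence $(S^kz)$ is an orbit. It is nonconstant because its residuals $S^kw$ are nonconstant.

(ii) Let $w$ be supported in $[0,N]$, and let $L>2N+2$. For $0\le k<L$ put
\[
\tilde f^k:=f^k+\frac{z^\infty}{2L},\qquad\tilde g^k:=g^k,\qquad\tilde z^k:=z^k-\frac kLz^\infty,
\]
and extend periodically. The recursion in \eqref{eq:lin} holds, and $\tilde w$ is nonconstant. For $N-L<k<L$ we have $\tilde x^k=x^k-kz^\infty/L+\text{const}$. The constant added to $f$ contributes nothing to a sum over a full period. Hence, for $|j|\le L/2$,
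\[
I_j(\tilde w)=I_j(w)+\frac jL\Bigl\langle\sum_kf^k,\ z^\infty\Bigr\rangle=I_j(w)+\frac jL(I_--I_+),
\]
where $I_+$ and $I_-$ are the constant values of $I_j(w)$ for $j>N$ and for $j<-N$. If $|j|>N$, the right-hand side is a convex combination of $I_+$ and $I_-$. If $0<|j|\le N$, it is positive for large $L$. The same holds for $J_j$, so (i) applies.
\end{proof}

\begin{theorem}[Stability or cycles]\label{th:cycles}
Let $\omega\ge1$, $0<\lambda<\lambda'<2/\omega$ and $0<\nu<\nu'<2/\omega$. If the triple of $(\lambda,\nu,\omega)$ is not stable, then gCARPA has a cycle for $(\lambda',\nu',\omega)$.

Consequently, on each ray from the origin in the square $(0,2/\omega)^2$ there is a threshold, possibly the end of the ray. Before it, gCARPA converges on every instance of \eqref{eq:problem}. After it, gCARPA has a cycle.
\end{theorem}

\begin{proof}
The last assertion follows from the first by taking the infimum of the unstable points on the ray.

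The two triples are $(\alpha,\beta,\tau)$ and $(\alpha',\beta',\tau)$, with $\alpha>\alpha'>0$ and $\beta>\beta'>0$. Primes on $I_j,J_j$ refer to the second triple. Then
\begin{equation}\label{eq:slack}
I_j'=I_j+\tfrac{\alpha-\alpha'}2\|f-S^jf\|^2,\qquad J_j'=J_j+\tfrac{\beta-\beta'}2\|g-S^jg\|^2 .
\end{equation}
The triple $(\alpha+\delta,\beta+\delta,\tau)$ is stable for large $\delta$, by Lemma~\ref{lem:energy} with $m=n=1$. The margin is continuous, so there is a largest $\delta\ge0$ at which it vanishes. We replace $(\alpha,\beta)$ by the corresponding pair. Thus we may assume that $(\alpha,\beta,\tau)$ is unstable while $(\alpha+\delta,\beta+\delta,\tau)$ is stable for all $\delta>0$.

\emph{Step 1: approximate solutions.} We construct finitely supported sequences $w_l$ and numbers $\delta_l\to0$ such that
\begin{equation}\label{eq:approx}
\|w_l\|=1,\qquad I_j(w_l),\ J_j(w_l)\ge-\delta_l\quad\text{for all }j .
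\end{equation}
Let $\delta>0$ be small. Since the margin is zero, some perturbed orbit satisfies $\|z^0\|+\|\varepsilon\|_N<\delta\|w\|_N$. Replace $X$ by the convex hull of $0$ and the points $x^k+\varepsilon_1^k$ with $k\le N$, and do the same for $Y$. We may then take $\calH$ finite-dimensional.

After time $N$, continue with the exact iteration for the stable triple $(\alpha+\delta,\beta+\delta,\tau)$. Then $w\in\ell^2$ and $z^k\to z^\infty\in X\cap Y$. Relative to $(\alpha,\beta,\tau)$, the new errors have norm $\delta\|w^k\|$. After scaling, $\|w\|=1$ and $\|z^0\|+\|\varepsilon\|\le2\delta$. By \eqref{eq:E}, $\sup_k\|z^k\|\le C$.

Choose $N'$ with $\|z^{N'}-z^\infty\|\le\delta$ and $\|w\|_{N'-1}\ge1-\delta$. Redefine
\[
w^{-1}:=\bigl(-\tfrac12z^0,0\bigr),\qquad w^{N'}:=\bigl(\tfrac12(z^{N'}-z^\infty),0\bigr),\qquad w^k:=0\ \text{ for }k\notin[-1,N'].
\]
Then $z^k=0$ for $k<0$ and $z^k=z^\infty$ for $k>N'$. Define points $\check x^k\in X$ by $\check x^k:=0$ for $k<0$, $\check x^k:=x^k+\varepsilon_1^k$ for $0\le k<N'$, and $\check x^k:=z^\infty$ for $k\ge N'$. They are bounded by $C$, and $\|x-\check x\|\le C\delta$.

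In the sum $\sum_k\ip{f^k}{\check x^k-\check x^{k+j}}$, the terms $k=-1$ and $k=N'$ are $O(\delta)$, and all others are nonnegative. Hence $I_j\ge-C\delta$ uniformly in $j$, and likewise $J_j\ge-C\delta$. Normalizing and letting $\delta\to0$ gives \eqref{eq:approx}.

We record two consequences. Sum \eqref{eq:E} over $k$ with $o=0$, first for $z_l$ and then for the finitely supported sequence $z_l-S^jz_l$. In the first sum, the inner products add up to $I_i+J_i$ for $i\ll0$. In the second they add up to $I_j+I_{-j}+J_j+J_{-j}$. With $E$ evaluated in $\ell^2$, we obtain
\begin{equation}\label{eq:Esmall}
E(w_l)\le2\delta_l,\qquad E(w_l-S^jw_l)\le4\delta_l .
\end{equation}

\emph{Step 2: the asymptotically periodic case.} Suppose that for some $j\ge1$ one of the sequences $\|f_l-S^jf_l\|$ and $\|g_l-S^jg_l\|$ tends to zero along a subsequence. Since $\alpha,\beta>0$, the second inequality in \eqref{eq:Esmall} shows that both do.

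Pass to a further subsequence along which the Gram matrix of $S^kf_l,S^kg_l$ $(0\le k<j)$ converges. Realize the limit by vectors $f_*^k,g_*^k\in\R^{2j}$, and extend these $j$-periodically. Inner products between arbitrary shifts of $f_l,g_l$ then converge to the corresponding inner products between the $f_*^k,g_*^k$.

Define $z_*,x_*,y_*$ by \eqref{eq:lin} with $z_*^0=0$. For every $k$ we have $I_i(w_l)=\ip{S^kf_l}{S^k(x_l-S^ix_l)}$, and $x_l-S^ix_l$ is a fixed linear combination of shifts of $f_l,g_l$. The same holds for $J_i$. So \eqref{eq:approx} gives, in the limit,
\[
\ip{f_*^k}{x_*^k-x_*^{k+i}}\ge0,\qquad\ip{g_*^k}{y_*^k-y_*^{k+i}}\ge0\qquad\text{for all }k,i .
\]
Taking $i=\pm j$ shows that $\sum_{k=0}^{j-1}e_*^k$ is orthogonal to every $f_*^k$ and $g_*^k$. This sum therefore vanishes, and $z_*$ is periodic.

If $w_*$ were constant, then $g_*^0=-f_*^0$ and $E(w_l)\to\sigma/2>0$, contradicting \eqref{eq:Esmall}. Thus \eqref{eq:slack} and Lemma~\ref{lem:lift}(i) give a cycle for $(\alpha',\beta',\tau)$.

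\emph{Step 3: the remaining case.} Now $\liminf_l\|f_l-S^jf_l\|>0$ and $\liminf_l\|g_l-S^jg_l\|>0$ for each $j\ne0$. By \eqref{eq:slack} and \eqref{eq:approx}, $I_j'(w_l)$ and $J_j'(w_l)$ have positive lower limits for each fixed $j\ne0$. They are also at least $-\delta_l$ for all $j$.

The norms $\|f_l\|$ and $\|g_l\|$ have positive lower limits as well. Moreover $\|f_l-S^jf_l\|^2=2\|f_l\|^2$ once $|j|$ exceeds the length of the support, and likewise for $g_l$. Hence there are $l_0$, $j_0$ and $c_2>0$ such that
\[
I_j'(w_{l_0}),\ J_j'(w_{l_0})\ge c_2\qquad\text{for }|j|>j_0 .
\]
Consider the orthogonal direct sum $w:=w_l\oplus\epsilon\,w_{l_0}$. It satisfies $I_j'(w)=I_j'(w_l)+\epsilon^2I_j'(w_{l_0})$, and similarly for $J_j'$. Choose $\epsilon>0$ so small that the finitely many expressions with $0<|j|\le j_0$ have positive lower limits in $l$. Then choose $l$ so large that they are positive and $\delta_l<\epsilon^2c_2$. Lemma~\ref{lem:lift}(ii) gives a cycle for $(\alpha',\beta',\tau)$.
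\end{proof}

\section{Conclusion}\label{sec:concl}

Outside the window $\sqrt2<\omega<1+\sqrt2$, the subspace spectrum of gCARPA decides convergence on all convex sets. For small regularity angles it also gives the exact worst-case linear rate. Inside the window the subspace test can fail, and the failure is explained by periodic orbits on polytopes.

Two questions remain open. We do not have a closed formula for the threshold of Theorem~\ref{th:cycles} inside the window. For relaxed MAP, we only know that the first failure lies between $\omega=1.78$ and $\omega=1.95$. We also have not determined the largest angle $\phi_0$ for which Theorem~\ref{th:rate} holds.

\end{document}
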